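# Variance-reduced $Q$-learning is minimax optimal exactly up to accuracy $(1-\gamma)^{-1/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the range of accuracies over which Wainwright's variance-reduced $Q$-learning can be minimax optimal. Let $H=1/(1-\gamma)$. We construct an MDP on which the algorithm needs $\Omega(H^{7/3}/\epsilon^{2/3})$ samples per state-action pair to reach $\ell_\infty$-error $\epsilon\in[1,H/20]$. The bound holds for all stepsizes, epoch lengths and batch sizes, even if they are chosen after seeing the data. It exceeds the minimax rate $H^3/\epsilon^2$ once $\epsilon\gg\sqrt H$. Conversely, we show that retuning alone gives sample complexity $\widetilde O(H^3/\epsilon^2+H^2)$, which extends the known range of optimality from $\epsilon\le1$ to $\epsilon\le\sqrt H$. The lower bound also covers $L$ nested levels of recentering, which cannot be optimal for $\epsilon\gg H^{1-1/(2L)}$.

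## 1 Introduction

Model-free algorithms for reinforcement learning store little more than a table of values, and it is natural to ask what this economy costs in samples. Consider a $\gamma$-discounted Markov decision process (MDP) with a generative model and rewards in $[-1,1]$. Its values lie in $[-H,H]$, where $H=1/(1-\gamma)$, so accuracies $\epsilon$ up to order $H$ are meaningful. Throughout this range, the minimax number of samples per state-action pair is $H^3/\epsilon^2$ up to logarithms [1, 8]. Ordinary $Q$-learning with standard stepsizes needs $H^4/\epsilon^2$ [7].

Wainwright [13] showed that periodically recentering the updates closes this gap. His guarantee is $\widetilde O(H^3/\epsilon^2+H^3)$, the second term being the length of an epoch. It matches the minimax rate only for $\epsilon\lesssim1$, which is a relative error of $1/H$. The algorithm has many free parameters, and we ask how far the best choice of them can extend this range. The answer is $\epsilon\approx\sqrt H$.

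**Related work and our contributions.** Later analyses of the same algorithm [6, 9] kept epochs of length $H^3$. The additive term has instead been reduced by changing the algorithm. Jin et al. [5] obtained $\widetilde O(H^3/\epsilon^2+H^2)$ by adding truncation and recursive estimates to variance-reduced value iteration [10]. Boveiri and Mohajerin Esfahani [3] shortened the epochs to $\widetilde O(H^2)$ by filtering and averaging the iterates. Chen, Lu and Zhang [4] recently removed the additive term for policy learning, using logarithmically many nested reference points together with clipping and confidence bonuses.

The closest lower bound is that of Li et al. [7] for ordinary $Q$-learning. Like ours, it exploits the overestimation caused by the maximum over actions [11]. To our knowledge, no lower bound beyond the minimax rate was known for the recentered updates.

We make two contributions.

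- Theorem 1 is a lower bound for every tuning, with any number of epochs. For example, relative error $1/20$ requires order $H^{5/3}$ samples, whereas the minimax rate is $H$. The theorem also shows that nested recentering by itself needs depth $\Omega(\log H/\log\log H)$ to be optimal at all accuracies.
- Theorem 2 shows that the original updates already work with epochs of length $\widetilde O(H^2)$, with no truncation, filtering or averaging. The threshold $\sqrt H$ is therefore sharp.

Section 2 describes the algorithms and Section 3 states the results. Section 4 gives the proofs, with those of auxiliary lemmas placed in the appendices.

**Notation.** The letters $c,C$ denote positive universal constants, not necessarily the same at each occurrence. The symbols $\widetilde O,\widetilde\Theta$ hide polylogarithmic factors. Inequalities between arrays are entrywise.

## 2 Background

### 2.1 Markov decision processes

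The state space is finite, and each state $x$ has its own finite set of actions $u$. There are $D$ state-action pairs, and a real function on pairs is called a matrix. As in [13], rewards are known and may have either sign. We normalize them so that $|r|\le1$.

For a function $f$ on states, the matrices $Pf$ and $\operatorname{Var}f$ give the mean and variance of $f$ at the next state. The optimal $Q$-function solves
$$\theta^*=r+\gamma PV^*,\qquad V^*(x)=\max_u\theta^*(x,u).$$
An estimate $\theta$ is *$\epsilon$-accurate* if $\|\theta-\theta^*\|_\infty\le\epsilon$.

A *sample* consists of one next state for every pair, with all draws independent. It therefore contains $D$ transitions. A batch of samples defines an empirical version of $P$.

### 2.2 Variance-reduced $Q$-learning and its schedules

The algorithm of [13] starts from $\theta_0=0$ and divides its steps into epochs. Write $V_t(x)=\max_u\theta_t(x,u)$. An epoch beginning at step $s$ draws a recentering batch, with empirical kernel $\widetilde P$, and performs the updates
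$$\theta_{t+1}=(1-\lambda_t)\theta_t+\lambda_t\big\{r+\gamma\widetilde PV_s+\gamma\widehat P_t(V_t-V_s)\big\},\tag{1}$$
where $\widehat P_t$ uses one fresh sample.

Our lower bound also allows mini-batches and nested recentering of the kind used in [4, 15]. A *schedule of depth $L\ge1$* consists of:

1. a finite sequence of steps, with stepsizes $\lambda_t\in[0,1]$;
2. successively finer partitions of the steps into intervals, called the epochs of levels $1,\dots,L+1$, where those of level $L+1$ are single steps;
3. disjoint batches of $N_E\ge1$ samples, one for each epoch $E$ of each level, with empirical kernels $\widehat P_E$.

Let $s(E)$ be the first step of $E$. At level one, put $W_E=V_{s(E)}$. At the other levels, put $W_E=V_{s(E)}-V_{s(E')}$, where $E'$ is the parent of $E$. Thus $\sum_{E\ni t}W_E=V_t$. The updates are
$$\theta_{t+1}=(1-\lambda_t)\theta_t+\lambda_t\Big\{r+\gamma\sum_{E\ni t}\widehat P_EW_E\Big\},\qquad\theta_0=0.\tag{2}$$
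The output is the last iterate, and the *cost* is $T=\sum_EN_E$. We write $M$ for the number of level-one epochs. Every tuning of (1) is a schedule of depth one.

## 3 The range of minimax optimality

### 3.1 Why recentering has a limit

We begin with a heuristic, which the proofs do not use. Measure time by the sum of the stepsizes, and suppose that (1) spends $n$ samples per unit time. At a state that almost always returns to itself, an error $\epsilon$ contracts at speed $\epsilon/H$.

A single rare transition shifts one action's estimate by about $1/n$ times a difference between entries of $V_t-V_s$. If there are many actions, the maximum always finds such a shift. Progress therefore requires these differences to stay below $n\epsilon/H$.

Frequent recentering cannot keep them arbitrarily small. A batch of size $N$ must be used for time $N/n$ to stay within budget. During that time, its sampling error moves the value of a suitable state by $H/\sqrt n$, whatever $N$ is. Hence $H/\sqrt n\lesssim n\epsilon/H$. Since the run lasts for time at least of order $H$, its cost is at least of order $H(H^2/\epsilon)^{2/3}$.

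### 3.2 A lower bound for all schedules

**Theorem 1.** *There are universal constants $c,H_0$ such that, for each $H\ge H_0$, some MDP with $D\le H^{15}$ has the following property. With probability at least $1-1/H$ over the draw of $\lfloor H^3\rfloor$ samples, the bounds below hold simultaneously for all $\epsilon\in[1,H/20]$ and all schedules on these samples whose output is $\epsilon$-accurate.*

*(a) If the schedule has depth $L$, then*
$$T\ \ge\ cH\left(\frac{H^2}{\epsilon}\right)^{2/(2L+1)}.$$
*In particular, variance-reduced $Q$-learning needs $T\ge cH^{7/3}/\epsilon^{2/3}$.*

*(b) If the schedule has depth one, then also $T\ge cH^2/M$.*

Schedules using more than $H^3$ samples satisfy both bounds trivially. Since a single event covers all schedules, the theorem applies to adaptive stepsizes, restart rules and stopping rules. It even applies to a tuner who knows the MDP and all the samples in advance.

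The bound in (a) equals the minimax rate multiplied by
$$c\,\big(\epsilon/H^{1-1/(2L)}\big)^{4L/(2L+1)}.$$
At $\epsilon=H/20$ this factor has order $H^{2/(2L+1)}$. It is polylogarithmic only if $L=\Omega(\log H/\log\log H)$.

### 3.3 Attaining the threshold

**Theorem 2.** *There is a universal constant $C$ such that the following holds for every MDP and $\delta\in(0,1)$. Let $\ell=\log(8DKM/\delta)$, and suppose that $K\ge4CH^2\ell^3$ and $N\ge CH\ell$. Run (1) for $M$ epochs of length $K$, with recentering batches of size $N$ and constant stepsize $\lambda=4H\ell/K$. With probability at least $1-\delta$, the output satisfies*
$$\|\theta-\theta^*\|_\infty\le12H\left(\frac{CH^2\ell^3}{K}\right)^{M/2}+C\sqrt{\frac{H^3\ell}{N}}.$$

To combine the theorems, consider depth-one schedules that are fixed in advance and are $\epsilon$-accurate with probability at least $3/4$ on every MDP with at most $D$ pairs. Let $T^*(\epsilon)$ be their least cost. Let $T^*_M(\epsilon)$ be the least cost when at most $M$ level-one epochs are allowed.

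**Corollary 1.** *Let $H\ge H_0$, $D\ge H^{15}$ and $0<\epsilon\le H/20$.*

*(a) If $\epsilon\le\sqrt H$, then $T^*(\epsilon)=\widetilde\Theta(H^3/\epsilon^2)$. If $\epsilon\ge\sqrt H$, then*
$$T^*(\epsilon)\ge c\,\frac{H^3}{\epsilon^2}\Big(\frac{\epsilon}{\sqrt H}\Big)^{4/3}.$$

*(b) If $M\ge\log_2(24H/\epsilon)$ is polylogarithmic, then $T^*_M(\epsilon)=\widetilde\Theta(H^3/\epsilon^2+H^2)$.*

Part (b) gives the complexity at every accuracy in the regime of logarithmically many epochs, which is the regime of [13].

## 4 Proofs

### 4.1 Proof of Theorem 1

We track the error of one entry and examine the stretches of the run in which it reaches a new minimum. These stretches must cover an interval of errors of length $\epsilon$. We bound the length that they can cover in terms of $T$. Throughout, $H\ge H_0\ge400$.

#### 4.1.1 The instance

There are three kinds of states.

- **Absorbing states** $z_+,z_0,z_-$ have rewards $1,0,-1$, respectively.
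- **Sources** have one action and reward $0$. A source with parameter $p$ moves to each of $z_+,z_-$ with probability $p/2$, and otherwise stays. There are $\lceil H^{10}\rceil$ sources for each power of two $p\in[H^{-3},1/2]$.
- **The probe** $x_0$ has reward $-1$ under every action. Its action $u_0$ always stays. For each state $y\ne x_0$, it has $\lceil H^4\rceil$ further actions that move to $y$ with probability $H^{-3}$, and otherwise stay.

For large $H$ we have $D\le H^{15}$. Call $\lambda(I)=\sum_{t\in I}\lambda_t$ the *duration* of a set $I$ of steps.

**Lemma 1.** *With probability at least $1-1/H$, both statements below hold.*

*(a) For every $y\ne x_0$ and every sample, some action of the probe moves to $y$ in that sample and stays in all the others.*

*(b) Take any schedule of depth $L\le H$, any level-one epoch $E$ with first step $s$, and any $j\in E$. If $a:=\lambda([s,j))\ge1$ and $V_s(z_+)\ge H/2$, then some source $y$ satisfies*
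$$V_j(y)-V_s(y)\ge\frac H{150}\sqrt{\frac{\min\{a,H\}}{LN_E}}.$$

Appendix A.1 proves this lemma. We work on its event and fix a schedule with $\epsilon$-accurate output. The remaining argument is deterministic.

#### 4.1.2 Records

Put
$$e_t=\theta_t(x_0,u_0)+H,\qquad m_t=V_t(x_0)-\theta_t(x_0,u_0)\ge0.$$
Since $u_0$ is deterministic, the sum in (2) telescopes, giving
$$e_{t+1}=(1-\lambda_t/H)e_t+\gamma\lambda_tm_t,\qquad e_0=H.\tag{3}$$
The sequence $H-V_t(z_+)$ obeys the same recursion with $m_t=0$. Hence
$$V_t(z_+)\ge H-e_t.\tag{4}$$
Also $V_t(z_0)=0$ for all $t$. The Bellman equation gives $V^*(x_0)\le-1+\gamma V^*(x_0)+2H^{-2}$, so $\theta^*(x_0,u_0)\le-H+1$. The final value of $e_t$ is therefore at most $2\epsilon$.

Cut the steps from left to right into *blocks*. A block $J$ begins with its *head* $J^\circ$, the shortest run of duration at least $1$, and ends with a second such run. Blocks have duration in $[2,4]$, and the leftover steps have duration less than $4$. By (3), a run of duration at most $4$ multiplies $e_t$ by at least $1-4/H\ge0.99$.

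Let $h_k$ be the value of $e_t$ after block $k$, with $h_0=H$, and let $h_k^*=\min_{i\le k}h_i$. Call block $k$ a *record* if $h_k<h^*_{k-1}$ and $h_k\le4\epsilon$. Its *range* is the interval $[h_k,h_{k-1}^*)$. The last $h_k$ is at most $3\epsilon$, so
$$\text{the ranges of the records cover }[3\epsilon,4\epsilon].\tag{5}$$

Fix a real number $n\ge1$, and put $\rho=\epsilon/H$. Call a block *cheap* if the epochs, of all levels, whose first or last step lies in it have total batch size at most $n$. At most $2T/n$ blocks are not cheap.

Given a step $j$, let $E_1\supseteq\dots\supseteq E_{L+1}$ be the epochs containing it, with first steps $s_i$ and batch sizes $N_i$. Set $s_0=0$ and, for $0\le i\le L$, define
$$d_i=V_{s_i}(x_0)-V_j(x_0),\qquad S_i=\sum_{k=i+1}^{L+1}\max\{N_k,n\}.$$

**Lemma 2.** *The range of every record has length at most $17\rho$. Every cheap record $J$ contains a step $j$ such that $V_j(x_0)\le-3H/4$, $S_L=n$ and, for all $0\le i\le L$ and $y\neq x_0$,*
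$$V_j(y)-V_{s_i}(y)+d_i\le102\rho S_i,\tag{6}$$
$$\operatorname{range}(J)\subseteq[e_{s_i}-d_i-68\rho,\ e_{s_i}+17\rho].\tag{7}$$

Appendix A.2 proves this lemma. Fix one such step in each cheap record. Ranges are nonempty, so (7) gives $d_i\ge-85\rho$. Taking $y=z_0$ in (6) gives
$$d_i\le102\rho S_i,\qquad\operatorname{range}(J)\subseteq[e_{s_i}-170\rho S_i,\ e_{s_i}+17\rho].\tag{8}$$

#### 4.1.3 Proof of part (b)

When $L=1$ we have $S_1=n$. By (8), the ranges of the cheap records lie in $M$ intervals of length at most $187\rho n$. The other records cover length at most $34\rho T/n$. Thus (5) gives
$$H\le34T/n+187nM.$$
Choosing $n=\sqrt{T/M}\ge1$ yields $H\le221\sqrt{TM}$.

#### 4.1.4 Proof of part (a)

Set $n=10^{-4}(H^2/\epsilon)^{2/(2L+1)}$. We show that $T\ge Hn/272$.

By (5) and the bound on the length of a range, there are at least $H/17$ records. This settles the case $n<1$. We may therefore assume that $n\ge1$, which forces $L\le H$, and also that $T\le Hn$. Since $n^{L+1/2}=10^{-4L-2}H/\rho$, we have
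$$187\rho\,(2n)^L<\frac{H}{150\sqrt{Ln}}.\tag{9}$$

We bound the length covered by three classes of records.

1. *Records that are not cheap.* They cover length at most $34\rho T/n$.

2. *Cheap records with $N_i\ge nS_i$ for some $2\le i\le L$.* By (8), the range lies in $[e_{s_i}-170\rho N_i/n,\ e_{s_i}+17\rho]$. This interval depends only on the epoch $E_i$ and has length at most $187\rho N_i/n$. Summing over epochs gives at most $187\rho T/n$.

3. *Cheap records with $N_1>n$ and $\lambda([s_1,j))<N_1/n$.* Blocks have duration at least $2$, so each epoch $E_1$ accounts for at most $2+N_1/(2n)\le3N_1/n$ such records. They cover length at most $51\rho T/n$.

We claim that there are no other records. Suppose that one exists. It is cheap and lies outside class 2, so $S_{i-1}\le(n+1)S_i$ for $2\le i\le L$. Hence $S_1\le(2n)^L$.

If $N_1\le n$, then (8) gives $3H/4\le d_0\le204\rho(2n)^L$, contradicting (9). So $N_1>n$. As the record lies outside class 3, it follows that $\lambda([s_1,j))\ge N_1/n>1$. We also have $N_1/n\le H$.

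Next, (8) and (9) give $d_1\le H/4$, and therefore
$$e_{s_1}\le H+V_{s_1}(x_0)=H+V_j(x_0)+d_1\le H/2.$$
By (4), Lemma 1(b) applies. It supplies a source $y$ with
$$V_j(y)-V_{s_1}(y)\ge\frac{H}{150\sqrt{Ln}}.$$
But (6) bounds this difference by $102\rho S_1+85\rho\le187\rho(2n)^L$, contradicting (9). This proves the claim.

Adding the three contributions in (5) gives $\epsilon\le272\rho T/n$, as required. ∎

### 4.2 Proof of Theorem 2

#### 4.2.1 A stronger induction hypothesis

The argument of [13] passes only an $\ell_\infty$-bound $b$ from one epoch to the next. A general error of that size can accumulate variance $Hb^2$ along a trajectory. We show that the errors the algorithm actually produces accumulate only order $b^2$, plus a term charged to suboptimal actions. This saves a factor of $H$ in the epoch length.

Let $g(x,u)=V^*(x)-\theta^*(x,u)\ge0$, and define
$$\mathcal V(\Delta)(x)=\max_u\{\Delta(x,u)-g(x,u)\}.$$
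Then $V_t-V^*=\mathcal V(\theta_t-\theta^*)$. The map $\mathcal V$ is $1$-Lipschitz in $\ell_\infty$, and $\mathcal V(0)=0$. In matrix inequalities, a function of the state is evaluated at the current state.

Let $\mu$ range over the discounted occupation measures on pairs, for all stationary policies and initial states $x$. Each has mass $H$ and satisfies $\langle\mu,f-\gamma Pf\rangle=f(x)$. Write $G_\mu=\langle\mu,g\rangle$.

- A function $f$ is *$b$-tame* if $\|f\|_\infty\le b$ and $\langle\mu,\operatorname{Var}f\rangle\le b(b+G_\mu)$ for all $\mu$.
- A matrix $\chi\ge0$ is *$B$-small* if $\|\chi\|_\infty\le B$ and $2\langle\mu,\chi\rangle\le B+G_\mu$ for all $\mu$.

**Lemma 3.**

*(a) Every $f$ is $\sqrt H\|f\|_\infty$-tame. If $f$ is $b$-tame and $f'$ is $b'$-tame, then $f\pm f'$ is $2(b+b')$-tame.*

*(b) If $\|f\|_\infty\le B$ and $\gamma Pf-f\le g+\chi$ for a $B$-small $\chi$, then $f$ is $6B$-tame. In particular, $V^*$ is $12H$-tame.*

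*(c) If $f$ is $b$-tame and $0<a\le1/H$, then $\chi=\sqrt{a\operatorname{Var}f}+ab$ satisfies $\|\chi\|_\infty\le2\sqrt a\,b$ and $\langle\mu,\chi\rangle\le2\sqrt{aH}\,(b+G_\mu)$.*

Appendix B.1 proves this lemma. Set
$$\alpha=4\lambda\ell^2,\qquad\beta=\sqrt{\alpha H}=4\sqrt{H^2\ell^3/K},\qquad\nu=\sqrt{H\ell/N}.$$
Taking the constant in the theorem large makes $\beta$ and $\nu$ smaller than any prescribed universal constant.

Call $\theta$ *$b$-good* if $\|\theta-\theta^*\|_\infty\le b$ and $\mathcal V(\theta-\theta^*)$ is $b$-tame. The initial point is $12H$-good. We prove the following for a universal constant $C_1\ge1$.

> **Inductive claim.** If an epoch starts from a $b$-good point, where $\nu H\le b\le12H$, then its output is $C_1(\beta b+\nu H)$-good with probability at least $1-\delta/M$.

If $C_1\beta\le1/2$ and $C_1\nu\le1$, the new parameter again lies in $[\nu H,12H]$. Iterating the claim then bounds the final error by $12H(C_1\beta)^M+2C_1\nu H$, which proves the theorem.

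#### 4.2.2 Rewriting an epoch

Condition on the past, and number the steps of the epoch from $0$. Let $\bar V$ be its reference function. Put $\bar e=\bar V-V^*$ and $\zeta=\gamma(\widetilde P-P)\bar V$. The error $\Delta_k=\theta_k-\theta^*$ obeys
$$\Delta_{k+1}=(1-\lambda)\Delta_k+\lambda\big\{\gamma\widehat P_k\mathcal V(\Delta_k)+R_k\big\},\tag{10}$$
where $R_k=\zeta-\gamma(\widehat P_k-P)\bar e$.

The function $\bar V$ is $48H$-tame. By Bernstein's inequality and Lemma 3(c) with $a=\ell/N$, with probability at least $1-2De^{-\ell}$,
$$\|\zeta\|_\infty\le C\nu H,\qquad\langle\mu,|\zeta|\rangle\le C\nu(H+G_\mu)\quad\text{for all }\mu.\tag{11}$$
Fix a batch for which (11) holds.

Each step of (10) is a $(1-\lambda/H)$-contraction. After adding independent samples at negative times, the recursion therefore has a bounded stationary solution, whose value at time $k$ depends only on earlier samples. (See [14] for this view of constant-stepsize $Q$-learning.) Over $K$ steps, the distance between two solutions shrinks by the factor
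$$\omega=(1-\lambda/H)^K\le K^{-4}.$$
For a random array $X$, write $\|X\|_{L^q}=(\mathbb E\|X\|_\infty^q)^{1/q}$.

**Lemma 4.** *In (10), let $R_k$ be any fixed function of the $k$-th sample, with entrywise variance $v$ and $|R_k-\mathbb ER_k|\le b_1$. If $|\mathbb ER_k|+\sqrt{\alpha v}+\alpha b_1$ is $B$-small, then the stationary solution satisfies $\|\Delta_k\|_\infty\le KB$ and $\|\Delta_k\|_{L^\ell}\le9B$.*

Appendix B.2 proves this lemma. By (11) and Lemma 3(c), it applies to our $R_k$ with
$$B=C(\beta b+\nu H)\le Cb.$$
From now on, $\Delta_k$ denotes the stationary solution.

#### 4.2.3 The mean and the fluctuation

Let $f=\mathbb E\,\mathcal V(\Delta_k)$, so that $\|f\|_\infty\le9B$. Stationarity gives $\mathbb E\Delta_k=\gamma Pf+\zeta$. Since $\mathcal V(\Delta_k)\ge\Delta_k-g$, we obtain
$$\gamma Pf-f\le g+|\zeta|.$$
Lemma 3(b) now shows that $f$ is $54B$-tame. The fluctuation around $f$ is small enough to need no such structure.

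**Lemma 5.** *We have $\|\mathcal V(\Delta_K)-f\|_{L^\ell}\le C\sqrt{\lambda\ell}\,b\le C\beta b/\sqrt H$.*

Appendix B.3 proves this lemma. By Markov's inequality, with probability at least $1-2e^{-\ell}$,
$$\|\Delta_K\|_\infty\le CB,\qquad\|\mathcal V(\Delta_K)-f\|_\infty\le C\beta b/\sqrt H.$$
The actual error at the end of the epoch differs from $\Delta_K$ by at most $\omega(b+KB)\le C\beta b/\sqrt H$. By Lemma 3(a), the output is $CB$-good. The total failure probability is at most $(2D+2)e^{-\ell}\le\delta/M$, which proves the inductive claim. ∎

### 4.3 Proof of Corollary 1

For the upper bounds, apply Theorem 2 with $\lceil\log_2(24H/\epsilon)\rceil$ epochs, $K=\widetilde O(H^2)$ and $N=\widetilde O(H^3/\epsilon^2)$.

The lower bounds follow from Theorem 1 and the standard bound $T\ge cH^3/\epsilon^2$. We recall why the latter holds in our whole range. Take a state with reward $1$ that moves to $z_0$ with probability either $1/H$ or $(1+\eta)/H$, and otherwise stays. With $\eta=14\epsilon/H$, the two values differ by at least $\gamma\eta H/6>2\epsilon$. The Kullback–Leibler divergence per sample is at most $2\eta^2/H$. Pinsker's inequality gives $T\ge cH/\eta^2$. ∎

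## 5 Discussion

Retuning extends the optimality of variance-reduced $Q$-learning from $\epsilon\le1$ to $\epsilon\le\sqrt H$, and no tuning goes further by more than logarithmic factors. The obstruction comes from combining two errors. Each recentering batch displaces some values, and the maximum over actions converts that displacement into bias elsewhere.

For $\epsilon\gg\sqrt H$ and an unrestricted number of epochs, our results place the complexity between $H^{7/3}/\epsilon^{2/3}$ and $\widetilde O(H^2)$ without determining it. We also do not know whether the threshold $H^{1-1/(2L)}$ is attained for $L\ge2$. Finally, Theorem 1 concerns the updates (2) and uses polynomially many actions. It does not cover clipping or bonuses, such as those in [4, 5].

## Appendix A. Auxiliary lemmas for Theorem 1

### A.1 Proof of Lemma 1

Let $T_0=\lfloor H^3\rfloor$. A given action aimed at $y$ has the pattern in (a) with probability $H^{-3}(1-H^{-3})^{T_0-1}\ge H^{-3}/3$. By independence and a union bound, (a) fails with probability at most $H^{14}e^{-H/3}$. We prove (b) in two steps.

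**A fixed schedule.** The values $V_t(z_\pm)$ are deterministic and opposite. Fix $E$ and $j$ as in the lemma, and a source $y$ whose parameter $p$ is chosen below.

Code each sampled transition from $y$ as $0$ if it stays, and as $\pm1$ if it moves to $z_\pm$. For an epoch $F$, let $\xi_F$ be the average code in its batch, and $p_F$ the average absolute code. Then
$$\widehat P_FW_F(y)=(1-p_F)W_F(y)+\xi_FW_F(z_+).$$
Given all the $p_F$, the iterates at $y$ are therefore linear in the $\xi_F$. For $s\le t\le j$, the coefficient of $\xi_E$ in $V_t(y)$ is $\gamma V_s(z_+)\psi_t$, where $\psi_s=0$ and
$$\psi_{t+1}=(1-\lambda_t/H)\psi_t+\lambda_t\Big\{1-\gamma\sum_Fp_F\big(\psi_{s(F)}-\psi_{s(F')}\big)\Big\}.$$
The sum is over the $L$ epochs $F\ni t$ of level at least two, and $F'$ is the parent of $F$.

Dropping the sum gives the nondecreasing solution
$$\bar\psi_t=H\Big(1-\prod_{s\le i<t}(1-\lambda_i/H)\Big),\qquad\tfrac12\min\{a,H\}\le\bar\psi_j\le H.$$
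Choose the power of two $p$ with $1/32<Lp\bar\psi_j\le1/16$. It lies in $[H^{-3},1/2]$.

Each $p_F$ has mean $p$ and is independent of $(\psi_{s(F)},\psi_{s(F')})$. With $\Psi=\max_{s\le t\le j}\mathbb E|\psi_t|$, it follows that
$$\mathbb E|\psi_t-\bar\psi_t|\le2Lp\,\Psi\,\bar\psi_j\le\Psi/8.$$
Hence $\Psi\le2\bar\psi_j$, and Markov's inequality gives $\mathbb P(\psi_j\ge\bar\psi_j/2)\ge1/2$.

The variable $N_E\xi_E$ is independent of $\psi_j$. Its second moment is $N_Ep$, and its fourth moment is at most $N_Ep+3(N_Ep)^2$. The Paley–Zygmund inequality gives
$$\mathbb P\Big(|\xi_E|\ge\sqrt{p/(2N_E)}\Big)\ge p/16.$$

Flipping the signs in the batch of $E$ negates the term $\gamma V_s(z_+)\psi_j\xi_E$ of $V_j(y)-V_s(y)$, and leaves the remainder unchanged. For at least one of the two sign choices, the sum is as large in absolute value as that term. Flipping all signs negates the whole sum. Thus, with probability at least $p/128$,
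$$V_j(y)-V_s(y)\ge\frac{\gamma H\bar\psi_j}{4}\sqrt{\frac p{2N_E}}\ge\frac H{50}\sqrt{\frac{\min\{a,H\}}{LN_E}}.\tag{12}$$
The sources are independent. So (12) fails for all of them with probability at most $\exp(-H^7/128)$.

**All schedules.** Apart from its stepsizes, a schedule is specified by its depth, its length, the coarsest level at which each step begins an epoch, and the assignment of samples to epochs. Including the choice of $j$, there are at most $(T_0+1)^{2T_0+3}$ possibilities.

Fix one of them. Induction in (2) gives $\|\theta_t\|_\infty\le(2L+3)^t$. It also shows that changing each stepsize by at most $\eta$ changes $\theta_t$ by at most $2t\eta(2L+3)^t$. For $\eta=(3T_0)^{-T_0-3}$, this change is at most $T_0^{-2}$.

Divide the cube of stepsizes into cells of side at most $\eta$. In each cell where it is possible, choose a representative satisfying the hypotheses of (b). Altogether there are at most $\exp(CH^6\log H)$ representatives. For large $H$, with probability at least $1-1/(2H)$, each has a source satisfying (12).

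Passing from a schedule to its representative changes $a$ by at most $1/2\le a/2$. It changes the left side of (12) by at most $2T_0^{-2}$, while the right side is at least $1/(50H)$. Replacing $50$ by $150$ absorbs both changes. ∎

### A.2 Proof of Lemma 2

Let the record $J$ be block $k$. For $t\in J$,
$$e_t\le\frac{h_k}{1-4/H}\le\min\{h_k+17\rho,\ 4.05\epsilon\}.$$
At the first step of $J$, this bounds $h_{k-1}$, and hence $h^*_{k-1}$. So the range has length at most $17\rho$. Every step $s$ in or before $J$ has $e_s\ge(1-4/H)h^*_{k-1}\ge h^*_{k-1}-17\rho$. Therefore
$$\operatorname{range}(J)\subseteq[e_j-17\rho,\ e_s+17\rho]\qquad\text{for }j\in J,\ s\le j.\tag{13}$$
Summing (3) over $J$ and using $h_k<h_{k-1}$ gives
$$\sum_{t\in J}\lambda_tm_t\le17\rho.\tag{14}$$

**The effect of one rare transition.** Take an epoch $E$ of any level and a state $y\neq x_0$ with $w:=W_E(y)-W_E(x_0)>0$. By Lemma 1(a), some action moves to $y$ in one sample of the batch of $E$, and stays in all other samples. Subtracting the recursion for $u_0$ from the recursion for this action gives
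$$m_t\ge\frac{\gamma w}{N_E}\sum_{j\in E,\ j<t}\lambda_j\prod_{j<i<t}(1-\lambda_i).$$
For $j\in J^\circ$, the rest of the block has duration at least $1$, so
$$\sum_{t\in J,\ t>j}\lambda_t\prod_{j<i<t}(1-\lambda_i)=1-\prod_{i\in J,\ i>j}(1-\lambda_i)\ge1-e^{-1}.$$
Combining these bounds with (14) yields
$$\lambda(E\cap J^\circ)\,\big(W_E(y)-W_E(x_0)\big)\le34\rho N_E.\tag{15}$$
This inequality is trivial when $w\le0$.

**Choosing the step.** Now let $J$ be cheap. Call an epoch *thin* if it meets $J^\circ$, does not contain $J^\circ$, and has $\lambda(E\cap J^\circ)<N_E/(3n)$. A thin epoch has its first or last step in $J$. Hence the thin epochs cover a part of $J^\circ$ of duration at most $1/3$.

By (14), the steps of $J$ with $m_t>51\rho$ also have duration at most $1/3$. So some $j\in J^\circ$ lies in no thin epoch and has $m_j\le51\rho$. For every $E\ni j$, inequality (15) gives
$$W_E(y)-W_E(x_0)\le102\rho\max\{N_E,n\}.$$
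Summing over $E_{i+1},\dots,E_{L+1}$ proves (6).

Since $d_i\ge e_{s_i}-e_j-51\rho$, inclusion (13) proves (7). Cheapness gives $N_{L+1}\le n$, so $S_L=n$. Finally,
$$V_j(x_0)=e_j+m_j-H\le4\epsilon+68\rho-H\le-3H/4.\qquad∎$$

## Appendix B. Auxiliary lemmas for Theorem 2

### B.1 Proof of Lemma 3

Part (a) follows from $\operatorname{Var}f\le\|f\|_\infty^2$ and $\operatorname{Var}(f\pm f')\le2\operatorname{Var}f+2\operatorname{Var}f'$. Part (c) follows from the Cauchy–Schwarz inequality.

Part (b) is a form of the total-variance argument of [1]. A version that is uniform over policies also appears in [4]. Put $h=B-f\in[0,2B]$. Then
$$h-Ph\le h-\gamma Ph\le B/H+g+\chi,$$
and consequently
$$\begin{aligned}\operatorname{Var}f&=Ph^2-h^2+(h-Ph)(h+Ph)\\&\le(\gamma Ph^2-h^2)+4B^2/H+4B(B/H+g+\chi).\end{aligned}$$
The first term has nonpositive integral against $\mu$. Hence $\langle\mu,\operatorname{Var}f\rangle\le10B^2+6BG_\mu$, as needed. For $V^*$, take $\chi=1$ and $B=2H$. ∎

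### B.2 Proof of Lemma 4

We use monotonicity, as in [12], to trap the iterates within a deterministic envelope. Let $\chi$ be the $B$-small matrix in the statement.

**Constructing the envelope.** Let $\Phi$ be the optimal value function for the reward $2\chi-g$. Smallness gives $\Phi\le B$. Following an optimal policy of the original MDP gives $\Phi\ge0$. The Bellman equation gives
$$P\Phi-\Phi\le g-2\chi+B/H.$$
The function $\phi(s)=s-s^2/(4B)$ has slope in $[1/2,1]$ on $[0,B]$. Put $U=\phi(\Phi)+3B\in[3B,4B]$. Then
$$PU-U=\phi(P\Phi)-\phi(\Phi)-\frac{\operatorname{Var}\Phi}{4B}\le g-\chi+\frac BH-\frac{\operatorname{Var}U}{4B}.$$
We also have $\gamma PU\le PU-3B/H$ and $\sqrt{\alpha\operatorname{Var}U}\le\operatorname{Var}U/(4B)+\alpha B$. Since $\alpha\le1/H$, it follows that
$$\Gamma:=\gamma PU+\chi+\sqrt{\alpha\operatorname{Var}U}+\alpha B\le\min\{U+g,\ 7B\}.\tag{16}$$

**Comparison.** The weights $w_{jk}=\lambda(1-\lambda)^{k-1-j}$, for $0\le j<k$, are at most $\lambda$ and sum to at most $1$. By Bernstein's inequality, with probability at least $1-4DKe^{-2\ell^2}$,
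$$\gamma\sum_jw_{jk}\widehat P_jU+\Big|\sum_jw_{jk}R_j\Big|\le\Gamma\qquad\text{for all }k\le K.$$
On this event, consider the solution $\Delta^0$ of (10) started from zero. If $|\mathcal V(\Delta^0_j)|\le U$ for all $j<k$, then $|\Delta^0_k|\le\Gamma$. Now (16) gives $|\mathcal V(\Delta_k^0)|\le U$, where the lower bound uses an action with $g=0$. By induction, $\|\Delta^0_K\|_\infty\le7B$.

**The stationary solution.** Since $|R_k|\le2B/\alpha$, the stationary solution is bounded by $2HB/\alpha\le KB$. At time $K$, it is within $\omega KB\le B$ of $\Delta^0_K$. Using $4DK\le e^\ell$, we conclude that
$$\mathbb E\|\Delta_K\|_\infty^\ell\le(8B)^\ell+(KB)^\ell\,4DKe^{-2\ell^2}\le(9B)^\ell.\qquad∎$$

### B.3 Proof of Lemma 5

We use the following consequence of Theorems 2 and 4 of Boucheron et al. [2]. Let $Z$ be a function of independent variables, and let $Z_i'$ result from resampling the $i$-th. Put $\Sigma=\sum_i\mathbb E'(Z-Z_i')_+^2$, where $\mathbb E'$ averages over the resampling. If $(Z-Z_i')_+\le Y$ for all $i$, then for $\ell\ge2$,
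$$\|Z-\mathbb EZ\|_{L^\ell}^2\le C\big(\ell\,\|\Sigma\|_{L^{\ell/2}}+\ell^2\|Y\|_{L^\ell}^2\big).\tag{17}$$

Fix a state $x$ and let $Z=\mathcal V(\Delta_K)(x)$. This is a function of $\Delta_0$ and the samples $0,\dots,K-1$, which are independent. Write
$$\eta_j=\mathcal V(\Delta_j)-f,\qquad\sigma=\|\eta_j\|_{L^\ell},\qquad w=f-\bar e.$$
By stationarity, $\sigma$ does not depend on $j$. By Lemma 3(a), $w$ is $Cb$-tame.

**Linearization.** Let $\Pi_j$ select maximizing actions in $\mathcal V(\Delta_j)$. For every $\Delta'$,
$$\mathcal V(\Delta')-\mathcal V(\Delta_j)\ge\Pi_j(\Delta'-\Delta_j).$$
The linear map $A_j=(1-\lambda)I+\lambda\gamma\widehat P_j\Pi_j$ is nonnegative, with row sums $1-\lambda/H$. Let $\pi_j$ be row $x$ of $\Pi_KA_{K-1}\cdots A_{j+1}$. Its mass is $|\pi_j|=(1-\lambda/H)^{K-1-j}$, so $\lambda\sum_j|\pi_j|\le H$.

Suppose that a second sequence starts from $\Delta_0'$ and follows (10) with a matrix $y_j$ added at step $j$. By induction, its output satisfies
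$$Z'-Z\ge\sum_j\langle\pi_j,y_j\rangle-\omega\|\Delta'_0-\Delta_0\|_\infty.\tag{18}$$

**Resampling.** Resampling $\Delta_0$ changes $Z$ by at most $2\omega KB\le C\lambda b$. Resampling sample $j$ amounts to the single perturbation
$$y_j=\lambda\gamma(\widehat P_j'-\widehat P_j)(w+\eta_j).$$
We may thus take $Y=C\lambda(b+\max_{0\le j<K}\|\Delta_j\|_\infty)$. Lemma 4 and $K^{1/\ell}\le e$ give $\|Y\|_{L^\ell}\le C\lambda b$.

Put $Q_j=(\widehat P_jw-Pw)^2+\operatorname{Var}w$. By (18) and the Cauchy–Schwarz inequality,
$$\Sigma\le C\lambda^2b^2+2\lambda^2\sum_j\langle\pi_j,Q_j\rangle+8\lambda^2\sum_j|\pi_j|\,\|\eta_j\|_\infty^2.\tag{19}$$

**Bounding the middle term.** The weights $\pi_j$ depend on all the samples. To handle this dependence, we treat $Q_j$ as an extra reward. Consider (10) with
$$R_j^+=R_j+\kappa Q_j/b,$$
where $\kappa>0$ is a small universal constant. We have $\mathbb EQ_j=2\operatorname{Var}w$ and $0\le Q_j\le Cb^2$. The entrywise variance of $Q_j$ is at most $Cb^2\operatorname{Var}w$.

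Let $\chi^+$ be the matrix that Lemma 4 associates with $R_j^+$. By (11), Lemma 3(c) and the tameness of $w$ and $\bar e$,
$$\|\chi^+\|_\infty\le Cb,\qquad\langle\mu,\chi^+\rangle\le Cb+C(\nu+\beta+\kappa)G_\mu.$$
So $\chi^+$ is $Cb$-small. The corresponding stationary solution is bounded by $CKb$ and has $L^\ell$-norm at most $Cb$. Let $Z^+$ be its output. Inequality (18), with $y_j=\lambda\kappa Q_j/b$, gives
$$0\le\frac{\kappa\lambda}b\sum_j\langle\pi_j,Q_j\rangle\le Z^+-Z+C\omega Kb.$$
It follows that $\big\|\lambda\sum_j\langle\pi_j,Q_j\rangle\big\|_{L^\ell}\le Cb^2$.

**Conclusion.** Substituting into (19) gives $\|\Sigma\|_{L^{\ell/2}}\le C\lambda(b^2+H\sigma^2)$. There are at most $e^\ell$ states, so taking the maximum over $x$ costs at most a factor $e$ in the $L^\ell$-norm. Thus (17) yields
$$\sigma^2\le C\ell\lambda b^2+C\ell\lambda H\sigma^2+C\ell^2\lambda^2b^2.$$
Since $\ell\lambda H\le\beta^2$ is small, the middle term can be absorbed on the left. This gives $\sigma^2\le C\ell\lambda b^2$. ∎
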